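# When Is One Scenario Enough? A Complete Sign Criterion for Optimal Pointwise Forecasts in Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly which constraint structures allow a two-stage stochastic program with random right-hand side to be solved with a single scenario that respects the model, keeping fixed data fixed and preserving linear dependencies among the random data. Such a scenario exists for all piecewise linear recourse costs, all convex first stages and all distributions if and only if the constraint matrices satisfy a finite condition on signs and ranks. When the condition fails, there is a linear instance with two outcomes on which every pointwise forecast is suboptimal by a fixed margin. We also give a sign condition under which deterministic rolling-horizon planning reproduces optimal multistage policies. Testing the criterion is coNP-complete. Finding an optimal scenario is at least as hard as solving a P-matrix linear complementarity problem, even when the optimal decision is known. In the uncapacitated case with unrestricted forecasts, optimal scenarios can instead be found by minimizing a convex loss.

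## 1 Introduction

Many organizations plan under uncertainty by giving one deliberately biased forecast to a deterministic optimization model. Wallace (2000) showed through examples that this practice can miss the stochastic solution, whichever forecast is used. In the newsvendor problem, on the other hand, a quantile forecast loses nothing. This paper locates the boundary between the two situations.

We consider the problem

$$\min_{z\in\mathbb R^n}\ f(z)+\mathbb E[Q(z,\xi)], \tag{1}$$

where the convex function $f$ includes the first-stage constraints, and

$$Q(z,\xi)=\min_{y\in\mathbb R^k}\Big\{g(y):=\sum_{j=1}^k g_j(y_j)\ :\ Wy=h_0+H\xi-Tz\Big\}. \tag{2}$$

The activity costs $g_j$ are convex and piecewise linear. The matrix $H$ records how the uncertain quantities $\xi\in\mathbb R^d$ enter the model. A zero row of $H$ is a datum that cannot be forecast, and dependent rows express functional dependencies. Given a solution $z^*$ of (1), we call $\xi^*\in\mathbb R^d$ an *optimal scenario* if

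$$z^*\in\operatorname*{argmin}_z\ f(z)+Q(z,\xi^*). \tag{3}$$

The scenario need not belong to the support of $\xi$.

Homem-de-Mello, Valencia, Lagos and Lagos (2024) proved that, for linear recourse in standard form with fixed matrices and costs, the right-hand side $h^*=Tz^*$ reproduces $z^*$. They used this result to justify application-driven pointwise forecasts. (Their statement also allows a random $T$, a case we discuss in Appendix B.) Their scenario overwrites the entire right-hand side, and they point out that it may violate dependencies among the entries. A demand forecaster does not have that freedom.

Later work has examined this gap. Schutte, Veviurko, Postek and Yorke-Smith (2025) give an example with fixed entries and no optimal scenario, and characterize failure by a dominance property of the optimal decision. Er and Liu (2025) obtain necessary and sufficient conditions for multi-item newsvendor and service-capacity models. For predictive control, Anand, Kordabad, Zanon and Gros (2024) give conditions in terms of optimal value functions. To our knowledge, no criterion in terms of the constraint matrices has been available for general recourse.

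Our main result, Theorem 1, is such a criterion, and it covers every triple $(W,T,H)$ with complete recourse. Its central notion is a *conflict*: a pattern of increases and decreases in the recourse activities that a change of decision can produce but a change of forecast cannot. Optimal scenarios always exist if and only if every minimal conflict is confined to blocks of the second stage that see the decision through a single linear form. In particular, the forecast need not imitate the size of the decision's effects. Imitating their directions is enough.

Our tools have earlier sources. Separable costs and elementary vectors come from monotropic programming (Rockafellar, 1969, 1984). Sign conditions for nonlinear equations go back to Gale and Nikaidô (1965) and Sandberg and Willson (1969). The absence of all conflicts is the sign-vector closure condition that Müller, Hofbauer and Regensburger (2019) use for exponential maps. Our sufficiency proof uses a stationarity argument known for affine equilibrium constraints (Ye, 2005), and our connectivity lemma is in the spirit of Tutte (1958). The contribution here is the exact criterion for optimal scenarios, which tolerates some conflicts, together with the proof that every other conflict yields a counterexample.

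Section 2 gives an example, and Section 3 states and proves the criterion. Section 4 treats multistage problems, Section 5 discusses computation, and Section 6 concludes.

## 2 A motivating example: two capacities with dependent loads

A planner buys capacities $z_1,z_2\in\mathbb R$ at unit prices $5/4$ and $3/4$. Each capacity is used twice. The first faces the loads $\xi_1$ and $\xi_1+\gamma\xi_2$, and the second faces $\xi_2$ and $\gamma\xi_1+\xi_2$, where $\gamma>0$. Each unit of load above capacity costs 1.

Let $\xi=(1,0)$ with probability $2/3$ and $\xi=(0,0)$ otherwise. Since $4/3>5/4$ and $2/3<3/4$, the unique stochastic solution is $z^*=(1,0)$. The scenario $h^*=Tz^*$ would set the four loads to $(1,1,0,0)$, and no value of $\xi$ does this.

Given a forecast $\xi$, the deterministic planner chooses

$$z_1=\min\{\xi_1,\ \xi_1+\gamma\xi_2\},\qquad z_2=\max\{\xi_2,\ \gamma\xi_1+\xi_2\}.$$

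If $\gamma<1$, then $\xi^*=(1,-\gamma)/(1-\gamma^2)$ is an optimal scenario. If $\gamma\ge1$, every forecast gives $z_1\le\xi_1+\xi_2\le z_2$, so no optimal scenario exists. We will see that the threshold $\gamma=1$ belongs to the constraints: below it, optimal scenarios exist for all costs and distributions.

## 3 Structures that admit an optimal scenario

We work under two standing assumptions.

**Assumption 1.** *The matrix $W\in\mathbb R^{m\times k}$ has full row rank and no zero column. Each $g_j:\mathbb R\to\mathbb R$ is convex with finitely many linear pieces. The set $U$ of vectors $u$ such that $W^\top u\in\partial g(y)$ for some $y$ is nonempty.*

**Assumption 2.** *The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and convex, and $\xi$ is integrable.*

The range of $\partial g$ is a compact box, so $U$ is a polytope and $Q$ is finite. Standard-form recourse, with costs $q$, constraints $y\ge0$ and a nonempty bounded dual feasible set, is included: take $g_j(y_j)=\max\{q_jy_j,-Ky_j\}$ with $K$ large.

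A feasible $y$ and a multiplier $u$ are optimal in (2) exactly when $W^\top u\in\partial g(y)$. If $U(z,\xi)$ denotes the set of optimal multipliers, then

$$\partial_zQ(z,\xi)=-T^\top U(z,\xi). \tag{4}$$

**Definition 1.** The triple $(W,T,H)$ has the *one-scenario property* if, for all $g$, $h_0$, $f$ and distributions satisfying Assumptions 1–2, every solution of (1) has an optimal scenario.

When $f$ is strictly convex, (3) means that the one-scenario problem returns exactly $z^*$.

Define three subspaces of $\mathbb R^k$:

$$V=W^\top\mathbb R^m,\qquad A=W^\top\ker H^\top,\qquad B=W^\top\ker T^\top.$$

Fix $z$ and a vector $y^0$ with $Wy^0=h_0-Tz$. Then

$$y\text{ is feasible in (2) for some }\xi\iff y-y^0\perp A, \tag{5}$$

$$T^\top u=T^\top u'\iff W^\top u-W^\top u'\in B. \tag{6}$$

A vector $b$ *conforms* to $a$ if $a_jb_j>0$ whenever $b_j\ne0$.

**Definition 2.** A *conflict* is a nonzero $a\in A$ to which no nonzero $b\in B$ conforms. It is *minimal* if no nonzero vector of $A$ has strictly smaller support.

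By a theorem of the alternative, a nonzero $a\in A$ is a conflict exactly when some change of $z$ can be absorbed while moving every activity $j\in\operatorname{supp}a$ in the direction of $a_j$. By (5), no change of forecast can be absorbed in that way.

Every nonzero vector of a subspace is a sum of minimal-support vectors of that subspace that conform to it (Rockafellar, 1969). Since conformity is transitive, every conflict is a sum of minimal conflicts.

Finally, use row operations and a column permutation to bring $W$ into block-diagonal form with as many blocks as possible, applying the same row operations to $h_0$, $H$ and $T$. Let $H_i$ and $T_i$ be the rows belonging to block $i$. A block with $H_i=0$ can be absorbed into $f$, and can be switched off by setting its costs to zero. Deleting it therefore does not affect the one-scenario property, so the following normalization loses no generality.

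**Assumption 3.** *Every block has $H_i\ne0$.*

The *rank* of a conflict is the rank of the matrix obtained by stacking the $T_i$ of all blocks that meet its support. The restriction of a conflict to one of these blocks lies in $V$ and conforms to the conflict, so each of these $T_i$ is nonzero.

We can now state the main result.

**Theorem 1.** *Under Assumptions 1–3, the triple $(W,T,H)$ has the one-scenario property if and only if every minimal conflict has rank one.*

*If the condition fails, there are a polyhedral $f$, costs $g$, a two-point distribution and $\delta>0$ such that every solution of every one-scenario problem is at least $\delta$-suboptimal in (1).*

The proof occupies the next two subsections. We repeatedly use two facts: the graph of $\partial g$ is a finite union of polyhedra, and linear images of such unions are closed.

### 3.1 Sufficiency

Let $A_0\subseteq A$ be the span of all conflicts. The next result shows that, among the equations in (5), only those coming from $A_0$ can obstruct an optimal scenario. It does not use Assumption 3.

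**Proposition 1.** *Suppose that $p^1\in\partial g(y^1)$ and $y^1-y^0\perp A_0$. Then there are $y$ and $p$ with*

$$p\in\partial g(y),\qquad y-y^0\perp A,\qquad p-p^1\in B.$$

*Proof.* Fix $\varepsilon>0$. Let $F$ be the Yosida regularization of $\partial g$, defined by

$$F(x)=p\iff p\in\partial g(x-\varepsilon p).$$

Each $F_j$ depends only on $x_j$ and is continuous and piecewise linear, with slopes in $[0,1/\varepsilon]$. Write $\Pi$ for orthogonal projection, put $x^0=y^0+\varepsilon p^1$, and define

$$\Phi(x)=\big(\Pi_{B^\perp}(F(x)-p^1),\ \Pi_{A_0}(x-x^0)\big),\qquad \psi(x)=\tfrac12\|\Pi_A(x-x^0)\|^2.$$

The set $\Sigma=\Phi^{-1}(0)$ is a finite union of polyhedra and contains $y^1+\varepsilon p^1$. Its projection onto $A$ is closed, so $\psi$ attains its minimum over $\Sigma$ at some $x^*$. We claim that $v:=\Pi_A(x^*-x^0)$ is zero.

For $s=1,2,\ldots$, let $x^s$ minimize

$$\psi(x)+\tfrac12\|x-x^*\|^2+\tfrac s2\|\Phi(x)\|^2. \tag{7}$$

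The minimum is at most $\psi(x^*)$. Thus $(x^s)$ is bounded, its limit points lie in $\Sigma$, and the optimality of $x^*$ forces $x^s\to x^*$.

Apply Hoffman's error bound to each affine piece of $\Phi$ containing $x^*$. This gives $\operatorname{dist}(x,\Sigma)\le C\|\Phi(x)\|$ near $x^*$. Since $\psi$ is locally Lipschitz, for large $s$ we obtain

$$\tfrac s2\|\Phi(x^s)\|^2\le\psi(x^*)-\psi(x^s)\le C'\|\Phi(x^s)\|.$$

Hence the vectors $(\tau^s,a^s):=s\,\Phi(x^s)\in B^\perp\times A_0$ are bounded.

In each coordinate, the left derivative of (7) at $x^s$ is nonpositive and the right derivative is nonnegative. Consequently,

$$\Pi_A(x^s-x^0)+(x^s-x^*)+a^s+D^s\tau^s=0$$

for a diagonal matrix $D^s$ with entries in $[0,1/\varepsilon]$. Passing to a subsequence gives

$$a:=v+a^\infty=-D\tau,$$

where $a^\infty\in A_0$, $\tau\perp B$, and $D$ is diagonal and nonnegative.

Thus $a\in A$, and $a_j\tau_j<0$ whenever $a_j\ne0$. A nonzero $b\in B$ conforming to $a$ would satisfy $\tau^\top b<0$, which is impossible. So $a$ is zero or a conflict, and in either case $v\in A_0$. But $\Pi_{A_0}v=\Pi_{A_0}(x^*-x^0)=0$. This proves the claim.

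Now set $p=F(x^*)$ and $y=x^*-\varepsilon p$. Then $p\in\partial g(y)$, $p-p^1\in B$, and

$$\Pi_A(y-y^0)=\varepsilon\,\Pi_A(p^1-p).$$

The right-hand side tends to zero with $\varepsilon$, because $\partial g$ has bounded range. The set

$$\{\Pi_A(y-y^0):\ p\in\partial g(y),\ p-p^1\in B\}$$

is closed, so it contains zero. $\square$

*Proof of sufficiency in Theorem 1.* Let $z^*$ solve (1), and choose $y^0$ for $z=z^*$. Since $\mathbb EQ$ is finite and convex, subdifferentiation commutes with the sum and the expectation in (1) (Shapiro, Dentcheva and Ruszczyński, 2021). Hence there is a measurable selection $u(\xi)\in U(z^*,\xi)$ whose mean $\bar u$ satisfies $T^\top\bar u\in\partial f(z^*)$. By (4), it suffices to find $\xi^*$ and $u\in U(z^*,\xi^*)$ with $T^\top u=T^\top\bar u$.

Group the blocks with $\operatorname{rank}T_i=1$ according to the row space of $T_i$. By hypothesis, every minimal conflict is supported within one group. For a group $G$, consider

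$$S_G=\{T_G^\top u_G:\ u\in U(z^*,\xi),\ \xi\in\mathbb R^d\}.$$

The map $\xi\mapsto U(z^*,\xi)$ is upper semicontinuous with nonempty compact convex values, so $S_G$ is connected. It lies on a line, so it is an interval and contains the mean $T_G^\top\bar u_G$. Choose a scenario and an optimal pair $(y^G,u^G)$ attaining this value.

Assemble $(y^1,u^1)$ block by block. On each group $G$, use the corresponding part of $(y^G,u^G)$. On every other block, use $\bar u$ together with activity levels at which $W^\top\bar u$ is a subgradient. These exist because $\bar u\in U$. Then

$$p^1:=W^\top u^1\in\partial g(y^1),\qquad T^\top u^1=T^\top\bar u.$$

If a minimal conflict $a$ is supported in $G$, then (5) gives $a^\top(y^1-y^0)=a^\top(y^G-y^0)=0$. Thus $y^1-y^0\perp A_0$.

Proposition 1 now supplies $y$ and $p\in p^1+B\subseteq V$. Write $p=W^\top u$. By (5), $y$ is feasible for some $\xi^*$, and since $p\in\partial g(y)$ we have $u\in U(z^*,\xi^*)$. Finally, (6) gives $T^\top u=T^\top\bar u$. $\square$

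### 3.2 Necessity

A *flat* of a subspace $S\subseteq\mathbb R^k$ is a subspace obtained from $S$ by requiring some coordinates to vanish. The support of a subspace is the union of the supports of its vectors. For positive weights $\omega$, write $\langle p,p'\rangle_\omega=\sum_j\omega_jp_jp'_j$, and let $\perp_\omega$ denote the corresponding orthogonality.

We first describe a configuration that produces a counterexample.

**Proposition 2.** *Suppose there are a flat $L$ of $V$, positive weights $\omega$, and vectors $a\in A\cap L$ and $\pi\in L\setminus B$ such that*

*(i) $a\perp_\omega B\cap L$;*

*(ii) $\pi\perp_\omega A\cap L$;*

*(iii) no nonzero vector of $L$ vanishes on $\operatorname{supp}a$.*

*Then an instance as in the second statement of Theorem 1 exists.*

*Proof.* By reversing activities we may assume $a\ge0$. Take $h_0=0$. For $j\notin\operatorname{supp}L$, let $g_j=0$. For the other indices, put $\alpha_j=\min\{0,\pi_j\}$ and $\beta_j=\max\{0,\pi_j\}$, and give $g_j$ the slopes

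$$-K\ \text{ on }(-\infty,\omega_j\alpha_j),\qquad \alpha_j\ \text{ on }(\omega_j\alpha_j,\omega_j\beta_j),\qquad \beta_j\ \text{ on }(\omega_j\beta_j,\infty).$$

Choose $K>\|\pi\|_\infty$ so large that $K\omega_ja_j>\sum_i\omega_ia_i\beta_i$ for all $j\in\operatorname{supp}a$.

By (5), the vectors $W^\top u$ that arise from optimal multipliers at $z=0$ form the set

$$\mathcal M=\{p\in V:\ p\in\partial g(y)\text{ for some }y\perp A\}\subseteq L.$$

Taking $y=0$ shows that $0\in\mathcal M$. Also $\pi\in\mathcal M$. Indeed, set $y_j=\omega_j\pi_j$ on $\operatorname{supp}L$. By (ii), this vector is orthogonal to all vectors of $A$ supported in $\operatorname{supp}L$, so it extends to a vector orthogonal to $A$. Let $\xi^0$ and $\xi^1$ be scenarios producing $0$ and $\pi$.

We claim that only finitely many $p\in\mathcal M$ satisfy $\langle a,p\rangle_\omega=0$. Take such a $p$, with associated $y$. The choice of $K$ implies $p_j>-K$ on $\operatorname{supp}a$. On that part of the graph of $\partial g_j$ we have $y_j\ge\omega_jp_j$, with equality only if $p_j\in\{\alpha_j,\beta_j\}$. Since

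$$\sum_ja_j(y_j-\omega_jp_j)=a^\top y-\langle a,p\rangle_\omega=0,$$

equality holds throughout $\operatorname{supp}a$. By (iii), these coordinates determine $p$, and the claim follows.

If $p\in\mathcal M$ and $p-\theta\pi\in B$, then (i) and (ii) give $\langle a,p\rangle_\omega=0$. Each such $p$ corresponds to at most one $\theta$, because $\pi\notin B$. We can therefore choose $\theta\in(0,1)$ with $\theta\pi\notin\mathcal M+B$.

Write $\pi=W^\top u^\pi$ and $c=\theta T^\top u^\pi$. By (6), $c$ lies outside the closed set $\bigcup_\xi T^\top U(0,\xi)$. Choose $\varepsilon>0$ smaller than its $\ell_\infty$-distance from that set. Let $\xi=\xi^1$ with probability $\theta$ and $\xi=\xi^0$ otherwise, and take

$$f(z)=c^\top z+\varepsilon\|z\|_1,\qquad z\in[-1,1]^n.$$

Since $-c\in\partial\,\mathbb EQ(0,\xi)$, the objective of (1) at $z$ exceeds its value at zero by at least $\varepsilon\|z\|_1$. By (4) and the choice of $\varepsilon$, zero solves no one-scenario problem. The optimality conditions show that the set of all one-scenario solutions is a finite union of polyhedra. It is therefore bounded away from zero, which gives $\delta$. $\square$

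To find this configuration we use connectivity. A nonzero subspace is *connected* if it is not the direct sum of two nonzero subspaces with disjoint supports. Every subspace splits uniquely into connected *components*. The components of $V$ correspond to the blocks of $W$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $S\subseteq\mathbb R^k$ be a subspace.*

*(a) If $S$ is connected and $X,X'$ are proper subspaces of $S$, then some one-dimensional flat of $S$ lies in neither.*

*(b) Let $L$ be a nonzero flat of $S$ whose support meets that of every component of $S$, and let $X$ be a proper subspace of $S$ containing $L$. Then $S$ has a flat $L'$ of dimension $\dim L+1$ such that $L'\cap X=L$ and no nonzero vector of $L'$ vanishes on $\operatorname{supp}L$. If $L$ is connected, so is $L'$.*

*Proof of necessity in Theorem 1.* For $a\in V$, let $L(a)$ be the flat of vectors of $V$ supported in $\operatorname{supp}a$. Stiemke's theorem states that a subspace contains no nonzero nonnegative vector exactly when it is orthogonal to a positive vector. Thus, for nonzero $a\in A$,

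$$a\text{ is a conflict}\iff a\perp_\omega B\cap L(a)\text{ for some positive }\omega. \tag{8}$$

A conflict is minimal exactly when $A\cap L(a)=\mathbb Ra$.

Among the minimal conflicts of rank at least two, choose $a$ with $\dim L(a)$ smallest. Put $L=L(a)$ and $J=\operatorname{supp}a$, and let $S$ be the sum of the components of $V$ that meet $J$. The rank of $a$ is the codimension of $B\cap S$ in $S$. Hence

$$X:=(B\cap S)+\mathbb Ra$$

is a proper subspace of $S$. We show that Proposition 2 applies.

*Case 1: $\dim L=1$.* The restriction of $a$ to any block lies in $L$, so $S$ is a single component. We construct a connected two-dimensional flat $P$ with

$$B\cap P=\{0\},\qquad \dim(A\cap P)=1. \tag{9}$$

Lemma 1(b) gives a connected two-dimensional flat $L_2$ with $L_2\cap X=\mathbb Ra$. Since $a\notin B$, we have $B\cap L_2=\{0\}$. If $L_2\not\subseteq A$, take $P=L_2$.

Otherwise, apply Lemma 1(b) to $L_2$ and $A\cap S$, which is proper in $S$ by Assumption 3. We obtain a connected three-dimensional flat $L_3$ with $A\cap L_3=L_2$ and $\dim(B\cap L_3)\le1$. By Lemma 1(a), $L_3$ has a flat $\mathbb Re$ with $e\notin A\cup B$. Apply Lemma 1(b) inside $L_3$ to $\mathbb Re$ and $(B\cap L_3)+\mathbb Re$. The resulting plane $P$ meets $B$ trivially and differs from $L_2$, so it satisfies (9).

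Now apply Proposition 2 to $P$, with unit weights, a generator of $A\cap P$, and a nonzero $\pi\in P$ orthogonal to that generator. Condition (iii) holds because a nonzero vector with support disjoint from the generator's would disconnect $P$.

*Case 2: $\dim L\ge2$.* Put $B_0=B\cap L$, and call positive weights *admissible* if $a\perp_\omega B_0$. Admissible weights exist by (8). If $B_0$ has codimension at least two in $L$, choose $\pi\in L\setminus B_0$ with $\pi\perp_\omega a$ and apply Proposition 2 to $L$.

We may therefore assume that $L=\mathbb Ra\oplus B_0$ with $B_0\ne\{0\}$. Then $L\subseteq X$. Lemma 1(b) gives a flat $L'\subseteq S$ of dimension $\dim L+1$, with $B\cap L'=B_0$, in which no nonzero vector vanishes on $J$. Thus $L'$ and $a$ satisfy (i) and (iii) for all admissible weights.

Let $A'=A\cap L'$. Since $a$ is minimal, $\dim A'\le2$. Proposition 2 applies unless, for all admissible weights, the orthogonal complement of $A'$ in $L'$ lies in $B_0$. By a dimension count, this would mean

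$$\dim A'=2\quad\text{and}\quad A'\perp_\omega B_0\ \text{ for every admissible }\omega. \tag{10}$$

We show that (10) contradicts the choice of $a$.

Pick $a'\in A'\setminus L$, and let $R$ be the diagonal operator on $\mathbb R^J$ with entries $a'_j/a_j$. As $\omega$ ranges over the admissible weights, the vectors $(\omega_ja_j)_{j\in J}$ fill a nonempty open subset of the orthogonal complement of $B_0$ in $\mathbb R^J$. By (10), they are all orthogonal to $RB_0$. Hence $RB_0\subseteq B_0$.

Since $R$ is symmetric, it has an eigenvector $b\in B_0$. Subtracting a multiple of $a$ from $a'$, we may assume $Rb=0$. Then $a'$ vanishes on $\operatorname{supp}b$, and it has three further properties.

First, $a'$ is a minimal conflict. Indeed, $L(a')\subseteq L'$, so (8) and (10) show that it is a conflict. Also $A\cap L(a')$ is a subspace of the plane $A'$ that does not contain $a$, so it equals $\mathbb Ra'$.

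Second, $\dim L(a')<\dim L$. The restrictions of $a$ and $b$ to $\operatorname{supp}b$ are nonzero and $\omega$-orthogonal, hence independent. All vectors of $L(a')$ vanish on $\operatorname{supp}b$, so $\dim L(a')\le\dim L'-2$.

Third, $a'$ meets every component of $S$. Suppose it missed one, and let $\tilde a\in L$ be the restriction of $a$ to that component. Then $R\tilde a=0$. Write $\tilde a=\lambda a+b'$ with $b'\in B_0$. Since $\tilde a$ is nonzero and conforms to $a$, it is not in $B$, so $\lambda\ne0$. Therefore $Ra=-Rb'/\lambda\in B_0$. But then $a'-Ra$ is a nonzero vector of $L'$ that vanishes on $J$, which is impossible.

Thus $a'$ is a minimal conflict of the same rank as $a$, with $\dim L(a')<\dim L(a)$. This contradiction completes the proof of Theorem 1. $\square$

### 3.3 Some special structures

If the range of $T$ lies in that of $H$, then $A\subseteq B$ and there are no conflicts. For a common class of models, this is essentially the only favorable case.

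**Corollary 1.** *Suppose that $W$ has a single block and a slack column for every row. Suppose also that the forecast sets a nonempty set $I$ of right-hand sides freely and leaves the others fixed. Then the one-scenario property holds if and only if $\operatorname{rank}T\le1$ or all rows of $T$ outside $I$ vanish.*

*Proof.* With one block, every conflict has rank equal to $\operatorname{rank}T$. If $T$ vanishes outside $I$, there are no conflicts. If some row $i\notin I$ of $T$ is nonzero, consider $a=W^\top e_i\in A$. The slack columns force every vector of $V$ conforming to $a$ to be a multiple of $a$. Since $a\notin B$, it is a conflict. Now apply Theorem 1. $\square$

In the resource allocation and shipment models tested by Homem-de-Mello et al. (2024), demands are forecast while the decisions enter the supply rows. With a connected assignment graph and at least two resources or warehouses, these structures lack the one-scenario property. Good performance of demand forecasts there depends on the particular costs and distributions.

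With functional dependencies, much more is possible. Recall that $M$ is a *P-matrix* if all its principal minors are positive. Equivalently, every $x\ne0$ has an index $i$ with $x_i(M^\top x)_i>0$ (Cottle, Pang and Stone, 1992).

**Corollary 2.** *Let $M\in\mathbb R^{n\times n}$ have positive diagonal, and let*

$$W=I_{2n},\qquad T=\begin{pmatrix}I\\ I\end{pmatrix},\qquad H=\begin{pmatrix}I\\ M\end{pmatrix}. \tag{11}$$

*The one-scenario property holds if and only if $M$ is a P-matrix.*

*Proof.* Here $A=\{(-M^\top x,x)\}$ and $B=\{(-x,x)\}$. Some nonzero vector of $B$ conforms to $(-M^\top x,x)$ exactly when $x_i(M^\top x)_i>0$ for some $i$. So conflicts are absent exactly when $M$ is a P-matrix. A conflict of rank one would have $x$ proportional to some $e_i$, which $M_{ii}>0$ excludes. $\square$

In Section 2 we have $\det M=1-\gamma^2$, which explains the threshold found there.

## 4 Rolling-horizon planning

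Proposition 1 also applies to deterministic lookahead policies, such as those advocated by Powell and Ghadimi (2022). On a finite scenario tree, consider

$$\min\ \mathbb E\sum_{t=1}^N g_t(y_t)\quad\text{s.t.}\quad W_ty_t=h_t-T_ty_{t-1},\qquad y_t\text{ adapted}, \tag{12}$$

where $y_0$ is given, each $W_t$ has full row rank, and each $g_t$ is finite, separable, convex and piecewise linear. At stage $t$, the planner observes $h_t$ and solves a deterministic version of the remaining problem, replacing each future $h_s$ by $h_s^0+H_s\xi_s$. The true process $(h_t)$ is arbitrary and may include disturbances that the forecast cannot represent.

**Theorem 2.** *Suppose that no triple $(W_s,T_s,H_s)$ with $s\ge2$ has a conflict, and let $y^*$ be an optimal policy for (12). At every node, in the state reached by $y^*$, there is a single forecast path for which $y_t^*$ is the first decision of an optimal deterministic plan.*

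*Proof.* Linear programming duality gives adapted multipliers with

$$W_s^\top u_s+T_{s+1}^\top\mathbb E_s[u_{s+1}]\in\partial g_s(y_s^*),$$

where the second term is absent for $s=N$. Fix a node at stage $t$, and let $\bar u_s$ be the conditional mean of $u_s$ at that node. For $s>t$, define

$$\tilde g_s(y)=g_s(y)-\bar u_{s+1}^\top T_{s+1}y.$$

The range of $\partial g_s$ is convex, so $W_s^\top\bar u_s$ lies in the range of $\partial\tilde g_s$.

Start from $\hat y_t=y_t^*$. For $s=t+1,\ldots,N$ in turn, apply Proposition 1 to $\tilde g_s$ with $p^1=W_s^\top\bar u_s$ and $A_0=\{0\}$. This yields $\xi_s$, $\hat y_s$ and $\hat u_s$ such that

$$W_s\hat y_s=h_s^0+H_s\xi_s-T_s\hat y_{s-1},\qquad W_s^\top\hat u_s\in\partial\tilde g_s(\hat y_s),\qquad T_s^\top\hat u_s=T_s^\top\bar u_s.$$

Put $\hat u_t=u_t$. Then $W_s^\top\hat u_s+T_{s+1}^\top\hat u_{s+1}\in\partial g_s(\hat y_s)$ for every $s\ge t$. These are the optimality conditions of the deterministic problem. $\square$

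When the planner's first decision is unique, rolling-horizon planning with these forecasts implements $y^*$ exactly.

## 5 Computing optimal scenarios

### 5.1 The general case

The scenario $h^*=Tz^*$ is available as soon as $z^*$ is known. This is no longer so when dependencies must be respected.

**Proposition 3.** *Deciding the one-scenario property for rational $(W,T,H)$ is coNP-complete. For triples that have the property, finding an optimal scenario is at least as hard as solving a linear complementarity problem with a P-matrix, even if $\xi$ takes two values and $z^*$ is given.*

*Proof.* Failure is certified by the support of a minimal conflict of rank at least two. Gaussian elimination recovers the vector, the blocks and the rank, and (8) is checked by linear programming. Hardness follows from Corollary 2, because recognizing P-matrices is coNP-complete (Coxson, 1994).

For the second claim, let $M$ be a P-matrix and $q\in\mathbb R^n$. Every P-matrix admits $x>0$ with $Mx>0$ (Cottle et al., 1992). Find such an $x$ by linear programming, and scale it so that $Mx>|q|$. Use the structure (11) with

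$$Q(z,\xi)=\sum_i[\xi_i-z_i]_++\sum_i[(M\xi+q)_i-z_i]_+,\qquad f(z)=\tfrac32\sum_iz_i+\tfrac12\|z\|^2.$$

Let $\xi=x$ with probability $3/4$ and $\xi=-x$ otherwise. Then $z^*=0$. A scenario $\xi$ is optimal exactly when, for each $i$, subgradients of $[\cdot]_+$ at $\xi_i$ and $(M\xi+q)_i$ can sum to $3/2$. This says that $\min\{\xi_i,(M\xi+q)_i\}=0$ for all $i$, which is the complementarity problem. $\square$

### 5.2 A convex loss for uncapacitated recourse

Suppose that $h_0=0$, each $g_j$ is positively homogeneous, and the range of $T$ lies in that of $H$. With $H=I$, this includes the fixed-$T$ setting of Homem-de-Mello et al. (2024). Then $Q(z,\xi)=\sigma(H\xi-Tz)$, where $\sigma$ is the support function of $U$. Define

$$\ell(\hat\xi,\xi)=\min_z\{f(z)+Q(z,\hat\xi)\}+\sigma\big(H(\xi-\hat\xi)\big). \tag{13}$$

This loss is the planned cost plus the cost of serving the forecast error separately. Pricing a residual in this way is related to deflected decision rules (Chen, Sim, Sun and Zhang, 2008). A different surrogate for right-hand-side prediction appears in Forner, Ahn and Gangammanavar (2026).

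**Proposition 4.** *In this setting, let $f$ be any proper function, not necessarily convex, for which (1) and the one-scenario problems attain their minima. Let $v^*$ be the optimal value of (1). Then $\min_{\hat\xi}\mathbb E\ell(\hat\xi,\xi)=v^*$, and every one-scenario solution $\hat z$ for $\hat\xi$ satisfies*

$$f(\hat z)+\mathbb EQ(\hat z,\xi)\le\mathbb E\ell(\hat\xi,\xi).$$

*If $f$ is convex, so is $\ell(\cdot,\xi)$.*

*Proof.* Subadditivity of $\sigma$ gives $Q(\hat z,\xi)\le Q(\hat z,\hat\xi)+\sigma(H(\xi-\hat\xi))$. This proves the inequality, and hence $\mathbb E\ell\ge v^*$. If $H\hat\xi=Tz^*$, taking $z=z^*$ in (13) gives $\mathbb E\ell\le v^*$. Finally, partial minimization preserves convexity. $\square$

Applied conditionally on contextual information, Proposition 4 shows that $\ell$ is Fisher consistent for every distribution, and that excess decision cost never exceeds excess loss. For polyhedral $f$ and forecasts linear in their parameters, empirical minimization of $\ell$ is one linear program. Within a restricted forecast class, its minimizer may differ from that of bilevel training.

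Because $f$ may encode integrality, the proposition also proves that optimal scenarios exist for integer first stages in this setting. Such scenarios are sought heuristically by Bengio et al. (2020) and by Hemmati Golsefidi and Pisinger (2026).

## 6 Conclusions

Whether a pointwise forecast can always replace a distribution is decided by the minimal conflicts of the constraint structure. If all have rank one, an optimal scenario exists for every choice of costs, convex first stage and distribution. Otherwise, two outcomes suffice to defeat every forecast.

The criterion concerns structures with complete recourse and fixed matrices. It does not decide whether a particular cost vector admits optimal scenarios within a structure that fails the test. A corresponding classification for integer first stages, beyond Proposition 4, remains open.

## Appendices

### A Proof of Lemma 1

(a) The nonzero coordinate functionals on $S$ span its dual space and represent a connected matroid. Add two nonzero functionals $\varphi$ and $\varphi'$ that vanish on $X$ and $X'$, respectively. Each lies in a circuit with original elements, so the enlarged matroid is connected.

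Any two elements of a connected matroid lie in a common cocircuit (Oxley, 2011, Chapter 4). Hence some set of coordinate functionals of rank $\dim S-1$ spans neither $\varphi$ nor $\varphi'$. Its common kernel is a one-dimensional flat on which both are nonzero.

(b) Put $J=\operatorname{supp}L$, and let a bar denote the projection that sets the coordinates in $J$ to zero. Its kernel on $S$ is $L$, because $L$ is a flat. Thus $\bar X$ is proper in $\bar S$, and some component $E$ of $\bar S$ is not contained in $\bar X$.

Let $C=\{p\in S:p_J=0\}$. If $E\subseteq C$, then the restriction of every vector of $S$ to $\operatorname{supp}E$ would lie in $E\subseteq S$. This would make $E$ a component of $S$ whose support misses $J$, contrary to the hypothesis. Hence $E\cap\bar X$ and $E\cap C$ are both proper in $E$.

By part (a), $E$ has a flat $\mathbb Re$ with $e\notin\bar X\cup C$. It is also a flat of $\bar S$. Let $L'$ be its preimage in $S$. This is a flat of dimension $\dim L+1$. Since $e\notin\bar X$, we have $L'\cap X=L$. Since $e\notin C$, no nonzero vector of $L'$ vanishes on $J$.

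Finally, a splitting of $L'$ into summands with disjoint supports induces a splitting of $L$. If $L$ is connected, it lies in one summand. The other summand then vanishes on $J$ and is zero. $\square$

### B Why the technology matrix is fixed

Theorem 1 of Homem-de-Mello et al. (2024) is stated for random $T$, with $T^*=\mathbb E[T]$ and $h^*=T^*z^*$. That formula can fail. Take $f(z)=(z-1)^2$ and $Q=|Tz|$, where $T=\pm1$ with equal probabilities. The stochastic solution is $z^*=1/2$, whereas the scenario $T^*=0$, $h^*=0$ returns $z=1$. The reason is that $\mathbb E[T^\top u]$ need not belong to $\mathbb E[T]^\top U$. Their argument is valid for fixed $T$.
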